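# When does the kernel EM algorithm recover a symmetric distribution observed with admixture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel EM algorithm for a mixture of an unknown symmetric density and a known admixture. The densities are assumed positive and smooth with exponentially bounded tails, the unknown component dominates in at least one tail, and the kernel is Gaussian with bandwidth of order $n^{-\gamma}$. For symmetric unimodal components, the sign of an explicit determinant $\Delta$ decides the outcome. If $\Delta>0$ and $0<\gamma<1/2$, then from any start in a fixed neighbourhood of the true posterior weights, all iterates after $O(\log n)$ steps are consistent, and we find their limit laws. If $\Delta<0$ and $0<\gamma<1/3$, then with probability tending to one, only a Lebesgue null set of starts leads to a limit near the truth. Both cases occur in identifiable models with a standard normal admixture and a log-concave unknown component.

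**Key words:** finite mixture model, symmetric distribution, semiparametric EM algorithm, kernel density estimate, asymptotic normality, inconsistency

## 1. Introduction

A sample from a population of interest often contains subjects from a second population whose distribution is known. Test statistics with a known null law are a typical case. Following Bordes et al. (2006), let $\xi_1,\dots,\xi_n$ be i.i.d. with the pdf

$$\psi(x)=pf(x-a)+(1-p)f_0(x). \tag{1}$$

The admixture pdf $f_0$ is known. The mixing probability $p\in(0,1)$, the center $a$ and the even pdf $f$ of the primary component are unknown.

In this model $f(x)$ can be estimated twice, from the observations near $a+x$ and from those near $a-x$. Maiboroda & Sugakova (2009) showed that the plain average of the two estimates can be worse than one of them. The asymptotic variance is minimized by the weights

$$\nu_\pm(x)=\frac{\psi(a\mp x)}{\psi(a+x)+\psi(a-x)}. \tag{2}$$

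Their analysis takes $\sqrt n$-consistent estimates of $a$ and $p$ as given. Such estimates are constructed in Bordes & Vandekerkhove (2010), Maiboroda & Sugakova (2011) and Ma & Yao (2015). The last paper also treats semiparametric efficiency.

The kernel EM algorithm estimates $a$, $p$ and $f$ together. Let $K$ be the standard normal pdf and $K_h(x)=K(x/h)/h$. Given weights $w_i=w_i^{(t-1)}\in[0,1]$, step $t$ computes

$$\hat p_t=\frac1n\sum_iw_i,\qquad \hat a_t=\frac{\sum_iw_i\xi_i}{\sum_iw_i}, \tag{3}$$

$$\hat f_t(x)=\frac1{2n\hat p_t}\sum_iw_i\{K_h(x-\xi_i+\hat a_t)+K_h(x+\xi_i-\hat a_t)\}, \tag{4}$$

$$w_i^{(t)}=\frac{\hat p_t\hat f_t(\xi_i-\hat a_t)}{\hat p_t\hat f_t(\xi_i-\hat a_t)+(1-\hat p_t)f_0(\xi_i)}. \tag{5}$$

The scheme goes back to Bordes et al. (2007) and Benaglia et al. (2009). Its version for a normal admixture was used by Chauveau et al. (2014) and is available in the R package mixtools.

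The iteration does not come with the ascent property of the ordinary EM algorithm. The survey of Xiang et al. (2019, section 2.2), discussing the version for location mixtures, lists the asymptotic behavior of the resulting estimates as an open problem. The closest results known to us concern different algorithms, which maximize a smoothed likelihood. For those, Levine et al. (2011) and Shen et al. (2016) prove monotonicity, and Yu et al. (2014) obtain rates when the mixing proportions are known.

We solve the problem for model (1), under the smoothness and tail assumptions of section 2 and apart from a critical case. There are three main findings.

1. In the stable case, with an accurate start, the algorithm reproduces the optimal weights (2), although they do not appear in (3)–(5). It also replaces $K$ by a wider kernel which depends on $x$.
2. In the same case, $\hat a_t$ and $\hat p_t$ have an explicit bias term of order $h^2$. They are $\sqrt n$-consistent under suitable undersmoothing. With Silverman's rule their error can be of exact order $n^{-2/5}$, even for two normal components.
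3. There are regular identifiable models in which the truth repels the algorithm, so that running it to convergence does not give a consistent estimate. The cause is the weighted mean in (3).

Section 2 contains the limit theorems. Section 3 gives the stability criterion and the inconsistency theorem, and section 4 gives examples. All proofs are in the Appendix.

## 2. Asymptotic normality of the iterates

To isolate the role of the weighted mean, we allow the more general update

$$\hat a_t=\hat a_{t-1}+\frac{\sum_iw_i\chi(\xi_i-\hat a_{t-1})}{\sum_iw_i\chi'(\xi_i-\hat a_{t-1})}. \tag{6}$$

The *standard algorithm* (3)–(5) corresponds to $\chi(x)=x$.

Write $\bar F(x)=(F(x)+F(-x))/2$ and $\tilde F=F-\bar F$ for the even and odd parts of a function. Put

$$g(x)=f_0(a+x),\qquad \psi_a(x)=\psi(a+x),\qquad \pi=pf/\psi_a,\qquad q=1-\pi .$$

Thus $\pi(x)$ is the posterior probability that an observation at $a+x$ is primary.

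**Assumption A.** *The pdfs $f$ and $f_0$ are positive and bounded by $Ce^{-|x|/C}$ for some $C$. Their logarithms have three continuous derivatives of at most polynomial growth.*

**Assumption B.** *For every $k$, $x^kg(x)/f(x)\to0$ as $x\to+\infty$.*

Dominance in the left tail reduces to this case by reflection. No dominance is required in the other tail. Assumptions A and B imply $\sup\bar q<1$.

**Assumption C.** *The bandwidth may depend on the data, and $h=Hn^{-\gamma}(1+O_P(n^{-c}))$ for some $H,c>0$ and $0<\gamma<1/2$.*

Silverman's rule satisfies this with $\gamma=1/5$.

**Assumption D.** *The function $\chi$ is odd, has three bounded continuous derivatives, and $\int\chi'f=1$.*

The update (6) does not depend on the scale of $\chi$, so the last condition only requires $\int\chi'f\ne0$.

Define three odd functions and an inner product:

$$X=\chi f,\qquad \Phi=-f',\qquad S=-\tilde g,\qquad [F,G]=\int\frac{FG}{\bar\psi_a}.$$

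Let

$$\Delta=[X,\Phi][S,S]-[X,S][S,\Phi],\qquad M=\begin{pmatrix}p[X,\Phi]&[X,S]\\ p[S,\Phi]&[S,S]\end{pmatrix}.$$

For complex $\lambda$ with $|\lambda|>\sup\bar q$, put $D(\lambda)=\det(I-R(\lambda))$, where

$$R(\lambda)=\begin{pmatrix}\dfrac1\lambda\displaystyle\int\chi\Phi\Big(\bar q+\frac{\tilde q^2}{\lambda-\bar q}\Big)&\displaystyle\int\frac{\tilde q\Phi}{\lambda-\bar q}\\[3mm] \dfrac p{1-p}\displaystyle\int\frac{\tilde qX}{\lambda-\bar q}&\dfrac p{1-p}\displaystyle\int\frac{\bar qf}{\lambda-\bar q}\end{pmatrix}. \tag{7}$$

We call the model *stable* if $D$ has no zero with $|\lambda|\ge1$, and *unstable* if $D$ has a zero with $|\lambda|>1$. Theorem 3 below shows that stability implies $\Delta>0$, so that $M$ is invertible.

A start is *$\eta$-accurate* if $|\hat a_0-a|\le\eta$ and

$$|w_i^{(0)}-\pi(\xi_i-a)|\le\eta\quad\text{whenever }\xi_i-a\ge-1/\eta .$$

The standard algorithm does not use $\hat a_0$. The start may depend on the data. For example, let $\hat a_0,\hat p_0$ be consistent and let $\hat\psi_n$ be the kernel estimate of $\psi$ with bandwidth $h$. Then the weights $\{1-(1-\hat p_0)f_0(\xi_i)/\hat\psi_n(\xi_i)\}_+$ are $\eta$-accurate with probability tending to one, by (14) and (17) below.

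Finally, put

$$\ell=\frac1{\bar\psi_a}\binom XS,\qquad \beta=\frac12\begin{pmatrix}-(1-p)\int\chi Sf''/\bar\psi_a\\ \frac p{1-p}\int f''/\bar\pi\end{pmatrix},\qquad b=\binom{b_1}{b_2}=M^{-1}\beta .$$

**Theorem 1.** *Let (A)–(D) hold and let the model be stable. There are $\eta,C>0$ such that, with probability tending to one, simultaneously for all $\eta$-accurate starts and all $t\ge C\log n$,*

$$\left|\binom{\hat a_t-a}{\hat p_t-p}-\frac{M^{-1}}n\sum_{i=1}^n\{\ell(\xi_i-a)-\mathsf E\,\ell(\xi_i-a)\}-h^2b\right|\le(\log n)^C\Big(h^3+\frac1{nh}\Big). \tag{8}$$

The bound is uniform in $t$. It therefore applies to any stopping rule which makes at least $C\log n$ steps, and to every limit point of the iterates.

Let $\Sigma_\chi=M^{-1}\operatorname{Cov}\ell(\xi_1-a)\,M^{-\top}$, $\mathcal I=\int\Phi^2/f$ and $\chi_*=\Phi/(\mathcal If)$.

**Corollary 1.** *In the setting of theorem 1, let $t=t_n\ge C\log n$.*

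1. *If $\gamma>1/4$, then $\sqrt n(\hat a_t-a,\hat p_t-p)^\top\Rightarrow N(0,\Sigma_\chi)$.*
2. *If $\gamma<1/4$, then $h^{-2}(\hat a_t-a,\hat p_t-p)^\top\to b$ in probability.*
3. *If $\Phi$ and $S$ are linearly independent, then $\Sigma_{\chi_*}$ is the semiparametric efficiency bound, and $\Sigma_\chi\to\Sigma_{\chi_*}$ as $\chi\to\chi_*$ in $L^2(f)$.*

To describe the density estimate, we mix the convolution powers of $K$ with geometric weights:

$$K^x=\bar\pi(x)\sum_{j\ge1}\bar q(x)^{j-1}K^{*j}.$$

Let $Z_\pm$ be the centered kernel estimates

$$Z_\pm=\frac1n\sum_iK_h^x(a\pm x-\xi_i)-(K_h^x*\psi)(a\pm x),$$

and put

$$b_f=\frac1{\bar\pi}\Big\{\frac{f''}2+b_1\tilde q\Phi+b_2\frac{p-\bar\pi}{p(1-p)}f\Big\}.$$

**Theorem 2.** *In the setting of theorem 1, with $C$ large enough, for any fixed $x\ne0$ and $t=t_n\ge C\log n$,*

$$\hat f_t(x)-f(x)=\frac{\nu_+(x)Z_++\nu_-(x)Z_-}p+h^2b_f(x)+o_P\big(h^2+(nh)^{-1/2}\big). \tag{9}$$

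*In particular, for $\gamma=1/5$,*

$$n^{2/5}(\hat f_t(x)-f(x))\Rightarrow N\left(H^2b_f(x),\ \frac{\int(K^x)^2}{Hp^2}\cdot\frac{\psi(a+x)\psi(a-x)}{\psi(a+x)+\psi(a-x)}\right).$$

This is the variance of the adaptively weighted estimate of Maiboroda & Sugakova (2009), with $K^x$ in place of their kernel. The second moment of $K^x$ is $1/\bar\pi(x)$. So the effective bandwidth is $h/\sqrt{\bar\pi(x)}$: the algorithm smooths more where the admixture is heavier.

## 3. Stability and inconsistency

**Theorem 3.** *Let (A), (B) and (D) hold.*

1. *$D(1)=p(1-p)\Delta$. Stability implies $\Delta>0$, and $\Delta<0$ implies instability.*
2. *Let $\chi(x)=x$, let $f$ be unimodal, and let $S$ not change sign on $(0,\infty)$. Then the model is stable if and only if $\Delta>0$.*
3. *If $\Phi$ and $S$ are linearly independent, the model is stable for every $\chi$ sufficiently close to $\chi_*$ in $L^2(f)$.*

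The condition on $S$ in part 2 holds whenever $f_0$ is unimodal and symmetric about some point.

**Theorem 4.** *Consider the standard algorithm under (A)–(C) with $\gamma<1/3$. Suppose that $\Delta<0$, or more generally that the model is unstable and $\Delta\ne0$. Then there is $\eta>0$ such that, with probability tending to one, the following holds. The starts $w^{(0)}\in(0,1)^n$ for which the weights converge and*

$$\lim_{t\to\infty}\big(|\hat a_t-a|+|\hat p_t-p|\big)\le\eta$$

*form a set of Lebesgue measure zero.*

This statement covers all starts, and $\eta$ does not depend on $n$. Take any initialization which has a density given the data, for instance the true posterior weights with an arbitrarily small random perturbation. Then, with probability tending to one, the algorithm either does not converge or converges to a wrong answer.

## 4. Examples

In all the examples $f_0=K$ is the standard normal pdf, $a>0$ and $\chi(x)=x$. Then $S(x)$ is a positive multiple of $e^{-x^2/2}\sinh(ax)$.

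**Example 1.** Let $f$ be the $N(0,s^2)$ pdf with $s\ge1$. This includes the first example of Maiboroda & Sugakova (2009). Assumptions A and B hold and $\chi=\chi_*$. The model is stable for all $a$ and $p$. For $1/4<\gamma<1/2$, the standard algorithm with an accurate start estimates $(a,p)$ efficiently.

**Example 2.** In example 1 take $s=1$, and put $c=a^2/2+\log(p/(1-p))$. Then

$$2\bar\pi(x)=1+\frac{\sinh c}{\cosh c+\cosh ax}.$$

If $c\ne0$, this is strictly monotone in $|x|$. Hence $\int f''/\bar\pi=\operatorname{Cov}_f(x^2,1/\bar\pi)\ne0$ and $b\ne0$. With Silverman's rule the error of $(\hat a_t,\hat p_t)$ is of exact order $n^{-2/5}$.

**Example 3.** For $0<\theta<1$ let

$$f(x)\propto\int_{-a}^aK(x-y)\,e^{\theta y^2/2}\,dy. \tag{10}$$

A primary observation is then an effect spread over $[0,2a]$ plus standard normal noise. Assumptions A and B hold. Also $(\log f)''\le a^2-1$, so $f$ is log-concave for $a\le1$.

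The model is identifiable. Indeed, let $\mu$ be the law of the effect. Another representation (1) with parameters $a',p'$ would make $p\mu+(p'-p)\delta_0$ symmetric about $a'$. The absolutely continuous part forces $a'=a$, and the atom then forces $p'=p$.

The logarithmic derivative in $y$ of the integrand in (10) is $(1-\theta)(x-y)+\theta x$. Integrating the derivative over $[-a,a]$ gives $S=\alpha_1\Phi+\alpha_2X$ with $\alpha_1,\alpha_2>0$. Therefore

$$\Delta=-\alpha_1\alpha_2\big([X,X][\Phi,\Phi]-[X,\Phi]^2\big)<0 .$$

The inequality is strict because $f$ is not Gaussian. So theorem 4 applies for every $a>0$, $p\in(0,1)$ and $\theta\in(0,1)$.

Here $\Phi$ and $S$ are linearly independent. By theorems 1 and 3, the update (6) with $\chi$ near $\chi_*$, an accurate start and $1/4<\gamma<1/2$ gives $\sqrt n$-consistent, nearly efficient estimates in the same model.

## 5. Conclusion

For the standard algorithm and symmetric unimodal components satisfying our assumptions, the sign of $\Delta$ separates local consistency from failure. In the stable case the algorithm finds the optimal symmetrization weights by itself, but a rule-of-thumb bandwidth can be too large for the Euclidean parameters.

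We have not treated the critical case $\Delta=0$, polynomial tails, or primary components dominated by the admixture in both tails. Theorem 1 describes all late iterates up to a negligible error, and does not assert that they converge exactly.

## Appendix

We shift the origin so that $a=0$, and write $\psi$ for $\psi_a$. Put $u=pf$ and $\langle x\rangle=1+|x|$. Linearizing an EM step goes back to Dempster et al. (1977). Proving contraction up to statistical precision follows the approach of Balakrishnan et al. (2017) for parametric models.

### The linearized step

Let $\mathcal B$ be the space of continuous functions with finite norm $|m|_{\mathcal B}=\sup|m|/\langle x\rangle$. Put $c_1=\chi$, $c_2=1$, $\kappa_1=q\Phi$ and $\kappa_2=qu/(1-p)$. Define

$$\mathcal A_0m=\overline{qm},\qquad \mathcal Am=\mathcal A_0m+c_1\int\kappa_1m+c_2\int\kappa_2m .$$

For $j\ge1$ we have $\mathcal A_0^jm=\bar q^{\,j-1}\overline{qm}$. Summing geometric series gives

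$$R_{lk}(\lambda)=\sum_{j\ge0}\lambda^{-j-1}\int\kappa_l\,\mathcal A_0^jc_k. \tag{11}$$

Hence, for $|\lambda|>\sup\bar q$, the operator $\lambda-\mathcal A$ is invertible exactly when $D(\lambda)\ne0$. In a stable model $\mathcal A$ has spectral radius less than one.

The identities

$$\frac{\tilde\pi}{\bar\pi}=\frac{(1-p)S}{\bar\psi},\qquad \bar\pi-\frac{\tilde\pi^2}{\bar\pi}=\frac u{\bar\psi},\qquad \frac u{\bar\pi}=\bar\psi-\frac{(1-p)^2S^2}{\bar\psi}$$

yield

$$I-R(1)=\begin{pmatrix}p[X,\Phi]&(1-p)[S,\Phi]\\ p[X,S]&(1-p)[S,S]\end{pmatrix}. \tag{12}$$

Let $m_1=\chi\psi/(p\bar\psi)$ and $m_2=1/((1-p)\bar\pi)$. Then $(I-\mathcal A_0)m_1=\chi/p$ and $(I-\mathcal A_0)m_2=1/(1-p)$. Using (12), we get for $l=1,2$

$$(I-\mathcal A)m_l=M_{l1}\chi/p+M_{l2},\qquad \pi m_l=\ell_l+\text{const},\qquad \tfrac12\int qm_lu''=\beta_l. \tag{13}$$

**Proof of theorem 3.** Part 1 follows from (12), since $D$ is real and continuous on $[1,\infty)$ and tends to 1 at infinity.

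For part 2, note that $\tilde q$ has one sign on $(0,\infty)$, while $X,\Phi\ge0$ there. After conjugation by $\operatorname{diag}(1,\pm1)$, all coefficient matrices in (11) have nonnegative entries. So for $|\lambda|\ge1$ the spectral radius of $R(\lambda)$ is at most the Perron root of $R(1)$. If $\Delta>0$, the matrix (12) has real eigenvalues, positive trace and positive determinant. The Perron root is then less than 1.

For part 3, first take $\chi=\chi_*$ in (7). Let $\Pi$ be the projection onto even functions in $L^2(f)$, and put $y_1=\Phi/(f\sqrt{\mathcal I})$, $y_2=\sqrt{p/(1-p)}$. After a diagonal conjugation, the $j$th coefficient matrix in (11) has entries

$$\big\langle\sqrt q\,y_l,\ (\sqrt q\,\Pi\sqrt q)^j\sqrt q\,y_k\big\rangle_{L^2(f)},$$

so it is positive semidefinite. The conjugated matrix $I-R(1)$ is positive definite by (12) and the Cauchy–Schwarz inequality. Thus $|z^*R(\lambda)z|\le z^*R(1)z<|z|^2$ for $z\ne0$ and $|\lambda|\ge1$, and $D$ is bounded away from zero there. Finally, $R(\lambda)$ is continuous in $\chi\in L^2(f)$, uniformly over $|\lambda|\ge1$. □

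### Empirical bounds

Let $\Psi$ be the law of $\xi_1$, $\mathbb P_n$ the empirical measure and $\mathbb G=\mathbb P_n-\Psi$. Put

$$\tau=\frac1{nh},\qquad \varepsilon=h^2+\sqrt\tau,\qquad E(x)=\varepsilon\sqrt{u(x)}+\tau,\qquad \|F\|=\sup_x\langle x\rangle^3|F(x)|.$$

The symbol $O^*(y)$ denotes a quantity bounded by $C(\log n)^Cy$. Constants do not depend on $n$, $t$ or the start. We write $\omega(\eta)$ for a quantity which can be made arbitrarily small by taking $\eta$ small and then $n$ large.

Let $L$ be a large multiple of $\log n$. We work on the event that $h\asymp n^{-\gamma}$, all $|\xi_i|\le L$, and every interval $I$ satisfies

$$|\mathbb G(I)|\le C\big(\sqrt{\Psi(I)\log n/n}+\log n/n\big).$$

Its probability tends to one. For the last condition, apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $k/n$. The bounds on the iterates below are deterministic on this event.

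Two kinds of terms are $O(n^{-5})$, even with polynomial weights, and will be omitted. These are the contributions of $|x|>2L$ and of kernel arguments larger than $h\log n$. On $[-3L,3L]$, the functions $u$, $g$, $\psi$ and $E$ change by a factor $1+O^*(h+\varepsilon)$ over distances $O^*(h+\varepsilon)$.

Cover $[-L,L]$ by disjoint cells $J$ of length $h$. Integration by parts gives, for every $C^1$ function $F$, even one depending on the data,

$$|\mathbb G(F1_J)|\le C\big(\sqrt{\Psi(J)\log n/n}+\log n/n\big)\sup_J(|F|+h|F'|). \tag{14}$$

In particular, $\mathbb GF=O^*(\varepsilon)$ if $F$ and $F'$ have a fixed polynomial bound.

Let $B$ be the union of the cells with $n\Psi(J)\ge\log^2n$. For $J\subset B$,

$$\Big|\mathbb P_n(F1_J/\psi)-\int_JF\Big|\le Ch\sqrt{\frac{\log n}{n\Psi(J)}}\,\sup_J(|F|+h|F'|). \tag{15}$$

The square root is both $o(1)$ and $O^*(\sqrt{\tau/\psi})$. Every other cell has mass $O^*(1/n)$ under $\Psi$ and $\mathbb P_n$. Thus $\mathbb P_n(B^c)$ and $K_h*(1_{B^c}\mathbb P_n)$ are $O^*(\tau)$.

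By (14), Taylor's formula and $\pi\sqrt\psi\le\sqrt u$, the function $\zeta=K_h*(\pi\mathbb P_n)-u$ satisfies

$$|\zeta|+h|\zeta'|=O^*(E). \tag{16}$$

We also have

$$\mathbb P_n(J)/h\ge C^{-1}\langle\xi_i\rangle^{-C}\psi(\xi_i)\qquad\text{for }\xi_i\in J. \tag{17}$$

On $B$ this follows from (14). Outside $B$, use $\mathbb P_n(J)\ge1/n\ge\Psi(J)/\log^2n$ and $\log n\le C\log(1/\psi(\xi_i))\le C\langle\xi_i\rangle^C$.

By (17) and assumption B, we can fix $T>1$ such that $\pi\ge3/4$ on $[T-1,\infty)$ and the following holds.

**Tail property.** If the weights used in (4) are at least $1/2$ at all $\xi_i\ge T-1$, then (5) gives

$$1-w_i^{(t)}\le C\langle\xi_i\rangle^Cq(\xi_i)\le1/4\qquad\text{for all }\xi_i\ge T .$$

This holds whatever center is used, since only the unreflected half of (4) is needed.

### One step of the algorithm

Put

$$A_t=\hat a_t,\quad \delta_t=\hat p_t-p,\quad U_t=\hat p_t\hat f_t(\cdot-A_t),\quad e_t=U_t-u,\quad W_t=\frac{U_t}{U_t+(1-\hat p_t)g}.$$

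Thus $w_i^{(t)}=W_t(\xi_i)$, and we use the same notation for $t=0$. Also put

$$v_t=K_h*(W_{t-1}\mathbb P_n),\qquad d_t=v_t-u,\qquad \Lambda_t(m)=\mathbb P_n(W_{t-1}m)-\int mu .$$

For $t\ge1$ there are two exact identities:

$$\psi(W_t-\pi)=(1-W_t)z_t,\qquad\text{where }z_t=\frac{(1-p)e_t+\delta_tu}{1-\hat p_t}, \tag{18}$$

$$e_t(x)=\tfrac12\{d_t(x)+d_t(2A_t-x)\}+\tfrac12\{u(x-2A_t)-u(x)\}. \tag{19}$$

Let $N_t=\|e_t\|+|A_t|+|\delta_t|$. Call step $t$ *$\eta$-good* if $N_t\le\eta$ and $W_t(\xi_i)\ge3/4$ for all $\xi_i\ge T$.

An $\eta$-accurate start makes step 1 $\omega(\eta)$-good. Indeed, (14) and the decay of $\psi$ bound both $\|K_h*(|W_0-\pi|\mathbb P_n)\|$ and $\mathbb P_n(\langle x\rangle|W_0-\pi|)$ by $\omega(\eta)$. The claim then follows from (3), (6), (16), (19) and the tail property.

**Lemma 1.** *There are $\eta_0>0$ and $\rho<1$ such that, if step $t$ is $\eta_0$-good, then $W_{t+1}(\xi_i)\ge3/4$ for $\xi_i\ge T$, and*

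$$N_{t+1}+\|d_{t+1}\|+h\|d_{t+1}'\|+\mathbb P_n(\langle x\rangle|W_t-\pi|)\le CN_t+O^*(\varepsilon), \tag{20}$$

$$\|e_{t+1}\|\le\rho\|e_t\|+C(|\delta_t|+|A_{t+1}|)+O^*(\varepsilon), \tag{21}$$

$$\delta_{t+1}=\Lambda_{t+1}(1),\qquad pA_{t+1}=\Lambda_{t+1}(\chi)+O(N_t^2)+O^*(\varepsilon^2). \tag{22}$$

*If all steps $t\ge s$ are $\eta_0$-good with $N_t=O^*(\varepsilon)$, then for $t\ge s+C\log n$*

$$|d_t|+h|d_t'|+|e_t|+|z_t|+h|z_t'|=O^*(E). \tag{23}$$

*Proof.* By (18), $|W_t-\pi|\le CN_t$ on $[-1,T]$. For small $\eta_0$ the tail property therefore applies. Moreover, $W_t(\xi_i)\ge c_0$ for all $\xi_i\ge-1$, with a constant $c_0>0$.

We have $d_{t+1}=\zeta+K_h*((W_t-\pi)\mathbb P_n)$. By (15), $K_h*(1_B\mathbb P_n/\psi)\le1+o(1)$. Use (18) on $B$ and $|W_t-\pi|\le1$ outside $B$. This gives

$$|d_{t+1}(x)|\le(1+o(1))\big(1-c_01\{x\ge-\tfrac12\}\big)\sup_{|y-x|\le h\log n}|z_t(y)|+O^*(E(x)). \tag{24}$$

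Since $h|K_h'|\le CK_{2h}$, the same bound holds for $h|d_{t+1}'|$ with a constant in front of the supremum. The same splitting gives

$$\mathbb P_n(\langle x\rangle|W_t-\pi|)\le CN_t\int\langle x\rangle^{-2}+O^*(\tau).$$

Insert $\chi(x)=\chi(x-A_t)+A_t\chi'(x-A_t)+O(A_t^2)$ in (6). We obtain

$$A_{t+1}=\frac{\Lambda_{t+1}(\chi)+O(A_t^2)}{p+O(N_t)+O^*(\varepsilon)}.$$

This proves (22). With (19) and (24) it also proves (20).

At least one of the points $x$ and $2A_{t+1}-x$ is at least $-1/2$. So the average of the two factors in (24) is at most $1-c_0/2+o(1)$. The shift by $2A_{t+1}$ and the passage from $e_t$ to $z_t$ cost a factor $1+O(\eta_0)$ in the weighted norm. This proves (21) for small $\eta_0$.

For the last claim, repeat this argument with the even weight $1/E$. The shifts are now $O^*(h+\varepsilon)$, so

$$\sup|e_{t+1}|/E\le\rho\sup|e_t|/E+O^*(1).$$

The initial value is at most $n$. Hence $e_t=O^*(E)$ after $C\log n$ steps. The other bounds in (23) follow from (24), its derivative version, and (19). □

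Define $r_t(m)$ by

$$\Lambda_{t+1}(m)=\Lambda_t(\mathcal Am)+Z(m)+r_t(m),\qquad Z(m)=\mathbb G(\pi m)+\frac{h^2}2\int qmu''. \tag{25}$$

**Lemma 2.** *Let $m\in\mathcal B$ have three continuous derivatives of polynomial growth. Let steps $t-1$ and $t$ be $\eta$-good, $\eta\le\eta_0$.*

*(a) For fixed $m$, $|r_t(m)|\le\omega(\eta)N_{t-1}+O^*(\varepsilon)$.*

*(b) If $N_{t-1}=O^*(\varepsilon)$ and (23) holds, then $r_t(m)=O^*(\varepsilon^2+h^3)$. This is uniform over all $m$ for which $m,m',m'',m'''$ have a common polynomial bound.*

*Proof.* By (18),

$$\Lambda_{t+1}(m)=\mathbb G(\pi m)+\mathbb P_n\big(m(1-W_t)z_t1_B/\psi\big)+O^*(\tau).$$

First replace $1-W_t$ by $q$, using $|W_t-\pi|\le\min(1,|z_t|/\psi)$. In case (a) the error is at most

$$CN_t\int\langle x\rangle^{-2}\min(1,C\eta/\psi)=\omega(\eta)N_t .$$

In case (b) it is $O^*(\varepsilon^2)$, because $E^2/\psi=O^*(\varepsilon^2)$ on $B$.

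Next replace $1_B\mathbb P_n/\psi$ by Lebesgue measure. In case (a), by (15), (19), (20) and $\int_{B^c}\langle x\rangle^{-2}\to0$, the error is $o(1)N_{t-1}+O^*(\varepsilon)$. In case (b) it is $O^*(\varepsilon^2)$, because $E\sqrt{\tau/\psi}=O^*(\varepsilon^2)$ on $B$ and $E=O^*(\varepsilon^2)$ outside $B$.

It remains to expand $\int qmz_t$. Put $F=qm$. By (18) and (19), up to terms quadratic in $N_t$, this integral equals

$$\int\bar Fd_t+pA_t\int\kappa_1m+\delta_t\int\kappa_2m+\frac12\int\{F(2A_t-x)-F(-x)\}\,d_t(x)\,dx .$$

The last term is $\omega(\eta)\|d_t\|$ in case (a), by dominated convergence. It is $O^*(\varepsilon^2)$ in case (b). Finally,

$$\int\bar Fd_t=\mathbb P_n(W_{t-1}K_h*\bar F)-\int\bar Fu=\Lambda_t(\bar F)+\frac{h^2}2\int\bar F''u+O^*\big(h^3+h^2(N_{t-1}+\varepsilon)\big).$$

Integration by parts gives $\int\bar F''u=\int qmu''$. Now (20) and (22) complete the proof. □

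### The stable case

**Proof of theorem 1.** Increase $\rho<1$ so that $\mathcal A^j$ has norm at most $C\rho^j$. Fix an integer $k$, and suppose that step $t$ is $\eta$-good. For small $\eta$, lemma 1 shows that the next $k$ steps are $C_k\eta$-good.

Iterate (25) for $m=1$ and $m=\chi$, using lemma 2(a). By (20),

$$|\Lambda_{t+1}(\mathcal A^{j-1}m)|\le C\rho^jN_t+O^*(\varepsilon).$$

Hence (22) gives, for $1\le j\le k$,

$$|A_{t+j}|+|\delta_{t+j}|\le(C\rho^j+\omega(\eta))N_t+O^*(\varepsilon).$$

Here $\omega$ depends on $k$, but $C$ does not. Substitution in (21) yields

$$N_{t+k}\le(Ck\rho^k+\omega(\eta))N_t+O^*(\varepsilon).$$

Choose $k$, and then $\eta$, to make the coefficient at most $1/2$. By induction, from a sufficiently accurate start all steps are $\eta_0$-good, and $N_t\le C2^{-t/k}+O^*(\varepsilon)$. So $N_t=O^*(\varepsilon)$ and (23) hold for all $t\ge C\log n$.

For $m$ as in lemma 2, write

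$$\mathcal A^jm=\mathcal A_0^jm+\sum_{i<j}\mathcal A_0^{j-1-i}(\mathcal A-\mathcal A_0)\mathcal A^im .$$

Each $(\mathcal A-\mathcal A_0)\mathcal A^im$ is a combination of $\chi$ and 1 with coefficients $O(\rho^i)$. From the formula for $\mathcal A_0^j$, the function $\mathcal A^jm$ and its first three derivatives are bounded by $C\rho_1^j\langle x\rangle^C$ for some $\rho_1<1$.

We may therefore iterate (25) a large multiple of $\log n$ times, using lemma 2(b). Start from $(I-\mathcal A)m_l$. The terms containing $Z$ telescope, and for $t\ge C\log n$ with a larger $C$ we get

$$\Lambda_t((I-\mathcal A)m_l)=Z(m_l)+O^*(\varepsilon^2+h^3).$$

By (13) and (22) this reads $M(A_t,\delta_t)^\top=\mathbb G\ell+h^2\beta+O^*(h^3+\tau)$, which is (8). □

**Proof of corollary 1.** Parts 1 and 2 follow from (8) and the central limit theorem.

For part 3, the scores of the model are $\dot\psi/\psi$, where

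$$\dot\psi=\alpha_1p\Phi+\alpha_2(f-g)+uk,$$

$k$ is bounded and even, and $\int kf=0$. Their closure in $L^2(\psi)$ consists of all centered functions $s$ such that the odd part of $s\psi$ lies in the span of $\Phi$ and $S$.

Since $\int\ell\dot\psi=M(\alpha_1,\alpha_2)^\top$, the function $M^{-1}(\ell-\Psi\ell)$ is a gradient of $(a,p)$. The odd part of $(\ell-\Psi\ell)\psi$ is $(X,S)^\top+(1-p)S\,\Psi\ell$. For $\chi=\chi_*$ we have $X=\Phi/\mathcal I$. So this gradient lies in the tangent space and is the efficient one. Continuity in $\chi$ follows from $\int(\chi f/\bar\psi)^2\psi\le p^{-1}\int\chi^2f$. □

**Proof of theorem 2.** Work on a fixed compact interval containing $\pm x$ in its interior. Write $\approx$ for equality up to $O_P(n^{-c}\varepsilon)$ with some $c>0$, uniformly in $t\ge C\log n$. Theorem 1 gives $(A_t,\delta_t)^\top\approx h^2b$ and $A_t/h=O_P(n^{-c})$.

Apply (15) to $K_h(y-\cdot)qz_t$, and use (18) and (23). This gives

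$$d_{t+1}=\zeta+K_h*(qz_t)+O^*(\varepsilon^2).$$

By (19) and (23), $z_t\approx\bar d_t+h^2\{pb_1\Phi+b_2u/(1-p)\}$. Taking even parts, we obtain

$$\bar d_{t+1}\approx\bar q\,K_h*\bar d_t+\overline{K_h*(\pi\mathbb G)}+h^2\Big\{\frac{u''}2+pb_1\tilde q\Phi+\frac{b_2\bar qu}{1-p}\Big\}.$$

Iterate this relation $C\log n$ times. Only points within $O^*(h)$ of $\pm x$ contribute. So the smooth coefficients may be frozen there, with (14) controlling the error for $\pi$. Summing the geometric series gives

$$\bar d_t(x)\approx\frac{\pi(x)Z_++\pi(-x)Z_-}{2\bar\pi(x)}+\frac{h^2}{\bar\pi(x)}\Big\{\frac{u''}2+pb_1\tilde q\Phi+\frac{b_2\bar qu}{1-p}\Big\}(x).$$

Here $\pi(\pm x)/(2\bar\pi(x))=\nu_\pm(x)$. Also

$$\hat p_t\hat f_t(x)=\tfrac12\{v_t(A_t+x)+v_t(A_t-x)\}\approx u(x)+\bar d_t(x).$$

Dividing by $\hat p_t\approx p+h^2b_2$ proves (9).

By (14) and assumption C, replacing $h$ by $Hn^{-\gamma}$ changes $Z_\pm$ by $o_P(\sqrt\tau)$. For $x\ne0$, Lyapunov's theorem shows that $\sqrt{nh}\,Z_\pm$ are asymptotically independent centered normal variables with variances $\psi(\pm x)\int(K^x)^2$. This gives the limit law. □

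### The unstable case

**Proof of theorem 4.** Let $\mathcal T$ be the map from $w^{(t-1)}$ to $w^{(t)}$. A limit as in the theorem is a fixed point $w$ of $\mathcal T$. It lies in $(0,1)^n$, since $K$ and $g$ are positive. Consider any fixed point with $|A|+|\delta|\le\eta$. We drop the index $t$ and put $P=p+\delta$.

*Step 1: the weights are close to $\pi$.* Take $T_1>T$ large. Choose $C^1$ functions $0\le y_-\le\pi\le y_+\le1$ which equal $\pi$ on $[-T_1,\infty)$, with $y_-=0$ and $y_+=1$ on $(-\infty,-T_1-1]$. For $y=y_\pm$ put

$$V_y(x)=\tfrac12\{K_h*(y\mathbb P_n)(x)+K_h*(y\mathbb P_n)(2A-x)\},\qquad y^\#=\frac{V_y}{V_y+(1-P)g}.$$

Given $\eta'>0$, we claim that for $T_1$ large, then $\eta$ small and $n$ large,

$$1/y_-^\#-1/y_-\le\eta',\qquad 1/y_+-1/y_+^\#\le\eta'$$

at all observations, with $1/0=\infty$. There are three regions.

- On $[T_1,\infty)$, both $y$ and $y^\#$ are close to 1, by the tail property.
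- On $[-T_1-1,T_1]$, $V_y$ is uniformly close to $(y\psi+u)/2$. So $1/y^\#$ is close to $1+2q/(y+\pi)$. This is at most $1/y$ if $y\le\pi$, and at least $1/y$ if $y\ge\pi$.
- To the left of $-T_1-1$, both inequalities are trivial.

Let $\mu=\min_iw_i/y_-(\xi_i)>0$. Then $U\ge\mu V_{y_-}$. At a minimizing observation, the fixed point equation gives

$$\frac1{\mu y_-}-1\le\frac1\mu\Big(\frac1{y_-^\#}-1\Big).$$

Hence $\mu\ge1-\eta'$. In the same way, $\max_iw_i/y_+(\xi_i)\le1+\eta'$. Thus $|w_i-\pi(\xi_i)|\le\eta'$ for $\xi_i\ge-T_1$. Regarded as a start, $w$ is therefore as accurate as we wish.

*Step 2: the error is $O^*(\varepsilon)$.* Apply lemmas 1 and 2 to the constant sequence of iterates. By (21), $N\le C(|A|+|\delta|)+O^*(\varepsilon)$. By (13), (22) and lemma 2(a), $|M(A,\delta)^\top|$ is at most an arbitrarily small multiple of $N$ plus $O^*(\varepsilon)$. Since $\det M=p\Delta\ne0$, we get $N=O^*(\varepsilon)$. So (23) holds.

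*Step 3: the fixed point has an expanding direction.* In the coordinates $\log w_i$, the derivative of $\mathcal T$ at $w$ is

$$y\mapsto Qy+s_1\,\mathbb P_n(w\hat c_1y)+s_2\,\mathbb P_n(w\hat c_2y),$$

where $\hat c_1=x-A$, $\hat c_2=1$, and

$$Q_{ij}=\frac{(1-w_i)w_j\{K_h(\xi_i-\xi_j)+K_h(\xi_i+\xi_j-2A)\}}{2nU(\xi_i)},$$

$$s_{1i}=\frac{(1-w_i)v'(2A-\xi_i)}{P\,U(\xi_i)},\qquad s_{2i}=\frac{1-w_i}{1-P}.$$

The matrix $Q$ is nonnegative with row sums $1-w_i<1$. Hence a number $\lambda$ with $|\lambda|>1$ is an eigenvalue of the derivative exactly when $\det(I-R_n(\lambda))=0$, where

$$R_n(\lambda)_{lk}=\sum_{j\ge0}\lambda^{-j-1}\,\mathbb P_n(w\hat c_kQ^js_l).$$

We show that $R_n\to R$ uniformly on compact subsets of $\{|\lambda|>1\}$, and uniformly over the fixed points considered.

For the Gaussian kernel, $|v'|/v=O^*(h^{-2})$ on $[-2L,2L]$. Also $v(2A-\xi_i)\le2U(\xi_i)$. So $Q^js_l=O^*(h^{-2})$ for all $j$, and the terms with $j>\log^2n$ are negligible.

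Put $\sigma=\varepsilon/h$. Since $\gamma<1/3$, we have $\sigma=O(n^{-c})$. Call an observation *central* if $u(\xi_i)\ge\sigma h^2$. For each cell, $\mathbb P_n(w1_J)\le Ch\inf_Jv$. By (23), the noncentral observations therefore have $w\mathbb P_n$-mass $O^*(\sigma h^2)$. They contribute $O^*(\sigma)$ to each term. By (16), their $\pi\mathbb P_n$-mass is also $O^*(\sigma h^2)$.

Let $\xi_i$ be central. Within distance $O^*(h)$ of $\pm\xi_i$, (23) gives

$$v=u\,(1+O^*(\sqrt\sigma)),\qquad v'=u'+O^*(\sigma\sqrt u).$$

At the observations in this region it follows that

$$w=\pi\,(1+O^*(\sqrt\sigma)),\qquad s_l=\kappa_l/u+O^*(\sqrt\sigma+\sigma/\sqrt u).$$

For such an observation $x$, the corresponding row of $Q$ splits into two parts, each of mass $q(x)/2+O^*(\sqrt\sigma)$. Up to a negligible remainder, these parts lie within $O^*(h)$ of $x$ and of $-x$ respectively.

Put $Q_\infty F=q\bar F$. The functions $q$ and $\kappa_l/u$ and their derivatives are $O^*(1)$. Errors add under iteration, because the row sums of $Q$ are below 1. Thus, for $j\le\log^2n$,

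$$(Q^js_l)_i=Q_\infty^j(\kappa_l/u)(\xi_i)+O^*\big(\sqrt\sigma+\sigma/\sqrt{u(\xi_i)}\big).$$

The $w\mathbb P_n$-integral of $u^{-1/2}$ over the central observations is $O^*(1)$. Summing over them and using (14), we obtain

$$\mathbb P_n(w\hat c_kQ^js_l)=\int uc_k\,Q_\infty^j(\kappa_l/u)+O^*(\sqrt\sigma)=\int\kappa_l\,\mathcal A_0^jc_k+O^*(\sqrt\sigma).$$

By (11), $R_n\to R$. The analytic function $D$ is not identically zero and vanishes somewhere in $\{|\lambda|>1\}$. By Hurwitz's theorem, for large $n$ the derivative at every fixed point considered has an eigenvalue of modulus greater than 1.

*Step 4: almost no orbit converges to such a point.* We adapt the argument of Lee et al. (2019) for saddle points. Fix the sample, whose points are almost surely distinct.

First we show that preimages of null sets under $\mathcal T$ are null. The map from $w$ to the vector of new odds $U(\xi_i)/((1-P)g(\xi_i))$ is real analytic on the convex set $\{w\in\mathbb R^n:0<P<1\}$. Let $w$ move along a line on which $P=1/2$ and $A\to\infty$. The reflected kernel terms and their derivatives are $O(e^{-cA^2})$, while the other entries of the Jacobian grow at most linearly. So the Jacobian determinant tends to

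$$(1-P)^{-n-1}\det\Big(\frac{K_h(\xi_i-\xi_j)}{2n\,g(\xi_i)}\Big)_{i,j}.$$

This is nonzero, because the Gaussian kernel matrix is positive definite. By analyticity, $\mathcal T$ is a local diffeomorphism outside a null subset of $(0,1)^n$. This proves the claim about preimages.

Now take one of the fixed points above, and work in the coordinates $\log w_i$. Write $\mathbb R^n=V_1\oplus V_2$, where the invariant subspace $V_1\ne\{0\}$ corresponds to the eigenvalues of modulus greater than 1 and $V_2$ to the others. In suitable norms, the derivative expands $V_1$ by at least $\lambda_1$ and $V_2$ by at most $\lambda_2$, with $1<\lambda_2<\lambda_1$.

Consider two orbits in a small ball about the fixed point. If the $V_1$-component of their difference is nonzero and at least as large as the $V_2$-component, it remains so and grows geometrically. Hence the set of points whose orbits never leave the ball meets each translate of $V_1$ at most once. By Fubini's theorem this set is null.

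Countably many such balls cover all the fixed points considered. An orbit converging to one of these points eventually enters one of the corresponding null sets. Its start therefore lies in a countable union of iterated preimages of null sets, which is null. □
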